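\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{lemma}{Lemma}
\newcommand{\CC}{\widehat{\mathrm{CC}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tb}{\tilde{\beta}}

\title[Consistency of comparison curve tests]{A short proof of consistency for
goodness-of-fit tests based on the comparison curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ducharme and Ledwina have built two data driven $\chi^2$-type goodness-of-fit
tests on the {\it comparison curve}, one for a simple null hypothesis and one
for Gaussianity, and have shown that both are consistent. We give a short
elementary proof of these results. It shows that, for large samples, each test
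rejects whenever the Kolmogorov distance between the data and the fitted model
exceeds a fixed positive number. Neither the selected dimension nor the
estimator has to be studied under the alternative, so the moment and density
assumptions of the Gaussian case disappear. A brief further argument removes
all upper limits on the number of components.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$ whose common cumulative
distribution function (CDF) $F(\cdot)$ is continuous but otherwise unknown,
and a model $F_0(\cdot\,;\beta)$ proposed for them. A goodness-of-fit (GoF)
test of this model is {\it consistent} under an alternative when its power
there tends to one as $n$ grows. This is usually easy to check for a statistic
that measures a distance from the model. It is harder when the data decide how
many components enter the statistic, as in the tests stemming from Ledwina
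(1994), because the selection rule might discard the very components that
reveal the departure.

Ducharme \& Ledwina (2024), hereafter DL, have proposed two tests of this kind.
Their components are values of an empirical {\it comparison curve} (CC) on a
dyadic grid of at most $D(n)$ points. The number of components is chosen by a
penalized criterion, with a penalty that depends on the outcome of a
preliminary {\it oracle} test. The main theoretical results of DL are their
Propositions~1 and~2. The first gives consistency for a simple null hypothesis
when $D(n)=o(n^{2\delta})$ for some $\delta\in(0,1/2)$. The second gives
consistency for the composite Gaussian hypothesis when $D(n)=o(n^{1/2})$ and
the alternative has a finite fourth moment and a bounded density.

Both proofs in DL follow a single nonvanishing component. In the simple case,
the critical values are controlled through a Darling-Erd\H{o}s theorem of
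Jaeschke (1979). In the composite case, the argument uses Durbin's (1973) weak
convergence theorem and takes the consistency of the oracle from Ledwina \&
Wy{\l}upek (2015). The component is then expanded about the limit of the
estimator, and the selection rule is shown not to stop before reaching it.
Finally, a sum over the possible selected dimensions calls for a rate of decay
of an error probability. We know of no other proof of these propositions.

In the present work, these steps are replaced by two observations valid for
every sample. First, whichever dimension a penalty $a$ selects, the statistic
is within $aD(n)$ of the one that uses all the components. Second, a vertical
gap between the empirical and the fitted CDF persists over an interval of
quantiles. This makes the full statistic of order at least $nD(n)$, and it
makes the oracle large as well. Very crude bounds on the critical values then
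suffice.

The devices involved have precedents. The first observation is the one behind
the power bound (2.3) of Guerre \& Lavergne (2005) for regression models, and
the second is folklore in the comparison of probability metrics. The use of
the Kolmogorov distance to a fitted normal law goes back to Kac, Kiefer \&
Wolfowitz (1955). The $L^2$ convergence of empirical quantile functions is
classical (Bickel \& Freedman, 1981). The estimate behind Remark~1 is a weak
form of the weighted Glivenko-Cantelli theorem (Wellner, 1977), extended here
to estimated parameters. Our contribution is to combine these ideas on the
finest grid, where they make the rest of the analysis unnecessary.

We treat the simple null hypothesis in Section~2 and the Gaussian model in
Section~3. Section~4 discusses what the argument does and does not give. The
appendix contains complete proofs, which use no result from DL.

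\section{The case of a simple null hypothesis}

\subsection*{2.1.~~Empirical CC and dyadic grid}

Let $F_0(\cdot)$ be a given continuous CDF and consider $\mathbb{H}_0:F=F_0$.
Write $\hat F_n(\cdot)$ for the empirical CDF, $\|\cdot\|$ for the supremum
norm, and $G^{-1}(p)=\inf\{x:G(x)\ge p\}$ for the quantile function of a CDF
$G$. The empirical CC is
\[
\CC(p)=\frac{p-\hat F_n(F_0^{-1}(p))}{(p(1-p))^{1/2}},\qquad p\in(0,1).
\]
For $s=0,1,\ldots$, the grid of level $s$ consists of the $d(s)=2^{s+1}-1$
points $p_{s,j}=j/2^{s+1}$, $j=1,\ldots,d(s)$. These grids are nested. The user
chooses a finest level $S(n)$, which determines $D(n)=d(S(n))$ and
$\mathbb{D}(n)=\{d(0),\ldots,d(S(n))\}$.

\subsection*{2.2.~~$\chi^2$-type test statistic and selection rule}

For a penalty $a\ge0$, put
\begin{equation}\label{eq:def}
\cP_{d(s)}=n\sum_{j=1}^{d(s)}\bigl[\CC(p_{s,j})\bigr]^2,\qquad
A(a)=\min\,\operatorname*{arg\,max}_{d\in\mathbb{D}(n)}\{\cP_d-a\,d\}.
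\end{equation}
Fix $\alpha\in(0,1)$. Throughout, the {\it critical value} of a statistic is a
$(1-\alpha)$-quantile of its null distribution. We shall prove that critical
values are strictly exceeded, so the treatment of ties is immaterial.

The oracle is $\cM_{D(n)}=\max_{1\le j\le D(n)}|n^{1/2}\,\CC(p_{S(n),j})|$,
with critical value $m(n,\alpha)$. The selection rule of DL is
\[
R(\alpha)=\begin{cases}
A\bigl(a(n,\alpha)\bigr), & \cM_{D(n)}\le m(n,\alpha),\\
A(0), & \cM_{D(n)}>m(n,\alpha).
\end{cases}
\]
They calibrate $a(n,\alpha)$ so that $\pr\{A(a(n,\alpha))=1\}\ge1-\alpha$ under
$\mathbb{H}_0$. For our purposes it may be any nonnegative number. The test
statistic is $\cP_{R(\alpha)}$, with critical value $c(n,\alpha)$.

The next result contains Proposition~1 of DL. Its proof is in Appendix~A.2.

\begin{proposition}
Let $S(n)\to\infty$ and $D(n)=o(n)$. Then
$\pr\{\cP_{R(\alpha)}>c(n,\alpha)\}\to1$ under every continuous $F\ne F_0$.
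\end{proposition}

\section{Composite null hypothesis}

\subsection*{3.1.~~Empirical CC for the Gaussian model}

Denote the standard normal CDF and density by $\Phi(\cdot)$ and
$\varphi(\cdot)$. The hypothesis is now $\mathbb{H}:F(x)=\Phi((x-\beta_1)/\beta_2)$
for some $\beta_1\in\mathbb{R}$ and $\beta_2>0$. The maximum likelihood
estimators are $\tb_1=\bar X$ and $\tb_2^2=n^{-1}\sum_{i=1}^n(X_i-\bar X)^2$.
Since $F$ is continuous, $\tb_2>0$ almost surely for $n\ge2$. The empirical CC
becomes
\[
\CC(p;\tb)=\frac{p-\hat F_n(\tb_1+\tb_2\Phi^{-1}(p))}{\sigma(p)},
\]
where
\begin{equation}\label{eq:sigma}
\sigma^2(p)=p(1-p)-\varphi^2(x)\,(1+x^2/2),\qquad x=\Phi^{-1}(p).
\end{equation}
Substituting it in (\ref{eq:def}) defines $\cP_{d(s)}(\tb)$ and $A(a;\tb)$.

\subsection*{3.2.~~Selection rule and consistency when testing Gaussianity}

Here the oracle is the statistic of del Barrio, Cuesta-Albertos, Matr\'an \&
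Rodr\'iguez-Rodr\'iguez (1999),
\[
\cT_n=n(1-r_n^2),\qquad
r_n=\frac{1}{\tb_2}\int_0^1\hat F_n^{-1}(p)\,\Phi^{-1}(p)\,dp,
\]
with critical value $t(n,\alpha)$. The selection rule of DL is
\[
\tilde Q(\alpha)=\begin{cases}
A\bigl(a(n,\alpha;\tb);\tb\bigr), & \cT_n\le t(n,\alpha),\\
A(1.5;\tb), & \cT_n>t(n,\alpha).
\end{cases}
\]
The constant $a(n,\alpha;\tb)\ge0$ is calibrated as in Section~2.2, and again
its value will play no role. The test statistic is $\cP_{\tilde Q(\alpha)}(\tb)$,
with critical value $\tilde c(n,\alpha)$. All these statistics are invariant
under increasing affine transformations of the data, so the critical values do
not depend on $\beta$.

An alternative in the sense of DL is a continuous CDF that differs from the
Gaussian CDF with the same mean and variance. The next proposition therefore
contains their Proposition~2. It is proved in Appendix~A.3, and the remark
after it in Appendix~A.4.

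\begin{proposition}
Let $S(n)\to\infty$ and $D(n)=o(n)$. Then
$\pr\{\cP_{\tilde Q(\alpha)}(\tb)>\tilde c(n,\alpha)\}\to1$ under every
continuous non-Gaussian $F$. No moments and no density are required.
\end{proposition}

\begin{remark}
Both propositions remain true without the condition $D(n)=o(n)$.
\end{remark}

\section{Discussion}

The proofs give somewhat more than consistency. For each $\eta>0$, they produce
an $n_0$, not depending on $F$, such that for $n\ge n_0$ the test rejects every
sample whose empirical CDF is at Kolmogorov distance more than $3\eta$ from the
fitted CDF. Suppose that $F$ is at distance at least $4\eta$ from every CDF of
the null model. Acceptance then forces $\|\hat F_n-F\|\ge\eta$, an event of
probability at most $2\exp(-2n\eta^2)$ (Massart, 1990). Thus the type~II error
decays exponentially, uniformly over such alternatives, including the
heavy-tailed ones for which $\tb$ has no limit.

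The oracles have to be examined only because the penalty used when they accept
has been left arbitrary. If that penalty is $o(n)$, inequality (\ref{eq:sel})
below applies usefully to both branches of the selection rule, and consistency
holds whatever the oracle does.

Our bounds on the critical values are deliberately crude. Unlike the analysis
in DL, ours gives no information on the selected dimension or on the precise
growth of $m(n,\alpha)$. Nor does it address local power. In particular,
Remark~1 is not a recommendation to use very fine grids in practice.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item del Barrio, E., Cuesta-Albertos, J.A., Matr\'an, C. \&
Rodr\'iguez-Rodr\'iguez, J.M. (1999). Tests of goodness of fit based on the
$L_2$-Wasserstein distance. {\it Ann. Statist.} {\bf 27}, 1230--1239.
\item Bickel, P.J. \& Freedman, D.A. (1981). Some asymptotic theory for the
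bootstrap. {\it Ann. Statist.} {\bf 9}, 1196--1217.
\item Ducharme, G.R. \& Ledwina, T. (2024). A new set of tools for
goodness-of-fit validation. {\it Electron. J. Statist.} {\bf 18}, 3170--3211.
Our numbering refers to arXiv:2209.07295.
\item Durbin, J. (1973). Weak convergence of the sample distribution function
when parameters are estimated. {\it Ann. Statist.} {\bf 1}, 279--290.
\item Guerre, E. \& Lavergne, P. (2005). Data-driven rate-optimal specification
testing in regression models. {\it Ann. Statist.} {\bf 33}, 840--870.
\item Jaeschke, D. (1979). The asymptotic distribution of the supremum of the
standardized empirical distribution function on subintervals.
{\it Ann. Statist.} {\bf 7}, 108--115.
\item Kac, M., Kiefer, J. \& Wolfowitz, J. (1955). On tests of normality and
other tests of goodness of fit based on distance methods.
{\it Ann. Math. Statist.} {\bf 26}, 189--211.
\item Ledwina, T. (1994). Data-driven version of Neyman's smooth test of fit.
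{\it J. Amer. Statist. Assoc.} {\bf 89}, 1000--1005.
\item Ledwina, T. \& Wy{\l}upek, G. (2015). Detection of non-Gaussianity.
{\it J. Stat. Comput. Simul.} {\bf 85}, 3480--3497.
\item Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz
inequality. {\it Ann. Probab.} {\bf 18}, 1269--1283.
\item Wellner, J.A. (1977). A Glivenko-Cantelli theorem and strong laws of large
numbers for functions of order statistics. {\it Ann. Statist.} {\bf 5}, 473--480.
\end{list}}

\appendix
\section{Proofs}

We write $D=D(n)$ and omit the argument $\tb$. Let $F_*$ be the fitted CDF,
that is, $F_0$ in Section~2 and $\Phi((\cdot-\tb_1)/\tb_2)$ in Section~3. In
Section~2, set $\sigma^2(p)=p(1-p)$. In both cases $\sigma^2(p)\le1/4$ and
\[
\CC(p)=\frac{p-\hat F_n(F_*^{-1}(p))}{\sigma(p)}.
\]
Put $\Delta_n=\|\hat F_n-F_*\|$. Since $F_*(F_*^{-1}(p))=p$, the numerator above
is at most $\Delta_n$ in absolute value. The only fact on empirical CDFs that we
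need is the classical one: $\|\hat F_n-F\|$ tends to $0$ almost surely and is
$O_P(n^{-1/2})$.

\subsection*{A.1.~~Two inequalities valid for every sample}

For every $a\ge0$,
\begin{equation}\label{eq:sel}
\cP_D-aD\;\le\;\cP_{A(a)}\;\le\;\cP_D .
\end{equation}
Indeed, $\cP_{A(a)}\ge\cP_{A(a)}-aA(a)\ge\cP_D-aD$ by the definition of $A(a)$,
and the upper bound holds because the grids are nested.

\begin{lemma}
If $\eta>0$, $D\ge2/\eta$ and $\Delta_n>3\eta$, then
\begin{equation}\label{eq:gap}
\cP_D\ge2\eta^3nD\qquad\text{and}\qquad
\int_0^1\bigl[F_*(\hat F_n^{-1}(p))-p\bigr]^2dp\ge\eta^3 .
\end{equation}
\end{lemma}

\begin{proof}
Label the CDFs $\hat F_n$ and $F_*$ as $G_1$ and $G_2$, in such an order that
$G_2(x)>G_1(x)+3\eta$ for some $x$. For $p$ in the interval
$J=(G_1(x)+\eta,\,G_1(x)+2\eta)$ we have $G_2^{-1}(p)\le x<G_1^{-1}(p)$, so
\[
G_1(G_2^{-1}(p))\le G_1(x)\le p-\eta,\qquad
G_2(G_1^{-1}(p))\ge G_2(x)\ge p+\eta .
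\]
Thus both $\hat F_n(F_*^{-1}(p))$ and $F_*(\hat F_n^{-1}(p))$ differ from $p$ by
at least $\eta$ on $J$. As $J$ has length $\eta$, the integral bound follows.
Moreover, $J$ contains at least $(D+1)\eta-1\ge D\eta/2$ points of the finest
grid, and each of them contributes at least $4n\eta^2$ to $\cP_D$.
\end{proof}

\subsection*{A.2.~~Proof of Proposition 1}

Under $\mathbb{H}_0$, the variable $n\hat F_n(F_0^{-1}(p))$ is binomial$(n,p)$,
so $E\,\cP_D=D$. Both $\cM_D^2$ and $\cP_{R(\alpha)}$ are at most $\cP_D$.
By Markov's inequality, $m^2(n,\alpha)\le D/\alpha$ and $c(n,\alpha)\le D/\alpha$.

Under $F\ne F_0$, take $\eta=\|F-F_0\|/4$. Then
$\Delta_n\ge4\eta-\|\hat F_n-F\|$, so $\pr(\Delta_n>3\eta)\to1$. On this event,
for large $n$, (\ref{eq:gap}) and $D=o(n)$ give
\[
\cM_D^2\ge\cP_D/D\ge2\eta^3n>m^2(n,\alpha).
\]
Hence $R(\alpha)=A(0)$, and (\ref{eq:sel}) yields
$\cP_{R(\alpha)}=\cP_D\ge2\eta^3nD>c(n,\alpha)$. \hfill$\Box$

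\subsection*{A.3.~~Proof of Proposition 2}

We first record two elementary facts about the definitions. Let $Z\sim N(0,1)$
and let $I(\cdot)$ denote an indicator. Expression (\ref{eq:sigma}) is the
variance of the nonconstant variable $I(Z\le x)+\varphi(x)(Z+xZ^2/2)$, so it is
positive. The continuous ratio $\sigma^2(p)/(p(1-p))$ tends to $1$ at both ends
of $(0,1)$, because $p(1-p)\sim\varphi(x)/|x|$ there. Hence, for some $\kappa>0$,
\begin{equation}\label{eq:kappa}
\sigma^2(p)\ge\kappa\,p(1-p),\qquad p\in(0,1).
\end{equation}
Next, $q=\Phi^{-1}$ and $q_n=(\hat F_n^{-1}-\tb_1)/\tb_2$ are unit vectors of
$L^2(0,1)$ with $\int q=0$ and $\int q_nq=r_n$. Therefore
\begin{equation}\label{eq:r}
\int_0^1(q_n\pm q)^2=2\pm2r_n,\qquad 0\le r_n\le1,
\end{equation}
where $r_n\ge0$ follows by integrating $(q_n-q_n(1/2))\,q\ge0$.

\medskip
{\it The critical values.} By invariance, take $F=\Phi$. Since $\varphi(x)$ and
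$|x|\varphi(x)$ are at most $1$, the mean value theorem and the central limit
theorem give
\[
\Delta_n\le\|\hat F_n-\Phi\|+|\tb_1|+|\log\tb_2|=O_P(n^{-1/2}).
\]
On the finest grid $p(1-p)\ge1/(4D)$. So, by (\ref{eq:sel}) and (\ref{eq:kappa}),
\[
\frac{\cP_{\tilde Q(\alpha)}}{nD}\le\max_{j}\bigl[\CC(p_{S(n),j})\bigr]^2
\le\frac{4D\Delta_n^2}{\kappa}=O_P(D/n)=o_P(1).
\]
Also, almost surely $q_n\to q$ pointwise. Fatou's lemma and (\ref{eq:r}) give
$\liminf(2+2r_n)\ge\int4q^2=4$, so $\cT_n/n\to0$ almost surely. The quantiles of
a sequence that tends to $0$ in probability also tend to $0$. Thus
\begin{equation}\label{eq:crit}
\tilde c(n,\alpha)=o(nD),\qquad t(n,\alpha)=o(n).
\end{equation}

{\it The alternative.} A continuous non-Gaussian $F$ is at a positive Kolmogorov
distance, say $4\eta$, from the Gaussian family. Indeed, suppose that
$\Phi(u_kx+v_k)\to F(x)$ for all $x$, with $u_k>0$. Applying $\Phi^{-1}$ at two
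points with $0<F(x_0)<F(x_1)<1$ shows that $(u_k,v_k)$ has a finite limit
$(u,v)$ with $u>0$. Then $F(x)=\Phi(ux+v)$, a contradiction.

Whatever the value of $\tb$, the CDF $F_*$ is Gaussian. Hence
$\Delta_n\ge4\eta-\|\hat F_n-F\|$ and $\pr(\Delta_n>3\eta)\to1$. On this event,
for large $n$, (\ref{eq:gap}), the bound $\varphi^2\le1/2$ and (\ref{eq:r}) give
\[
\eta^3\le\int_0^1\bigl[\Phi(q_n)-\Phi(q)\bigr]^2
\le\frac12\int_0^1(q_n-q)^2=1-r_n\le1-r_n^2=\frac{\cT_n}{n}.
\]
By (\ref{eq:crit}), the oracle rejects for large $n$, so $\tilde Q(\alpha)=A(1.5)$.
Finally, by (\ref{eq:sel}), (\ref{eq:gap}) and (\ref{eq:crit}),
\[
\cP_{\tilde Q(\alpha)}\ge\cP_D-1.5D\ge(2\eta^3n-1.5)D>\tilde c(n,\alpha)
\]
for large $n$. \hfill$\Box$

\subsection*{A.4.~~Proof of Remark 1}

The condition $D=o(n)$ served only to obtain $m^2(n,\alpha)=o(n)$ in A.2 and
$\tilde c(n,\alpha)=o(nD)$ in A.3. Both relations hold for any $D$ once we show
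that $\sup_{0<p<1}[\CC(p)]^2=o_P(1)$ under the respective null hypothesis.

Let $U_i=F_*(X_i)$ and $K_n=n^{-1}\sum_{i=1}^n[U_i(1-U_i)]^{-2/3}\ge1$. If
$X_i\le F_*^{-1}(p)$, then $U_i\le p$ and so $1\le(p/U_i)^{2/3}$. Hence both
$\hat F_n(F_*^{-1}(p))$ and $p$ lie in $[0,K_np^{2/3}]$. In the same way, both
$1-\hat F_n(F_*^{-1}(p))$ and $1-p$ lie in $[0,K_n(1-p)^{2/3}]$. With
$w=\min\{p,1-p\}$, it follows that
\[
|p-\hat F_n(F_*^{-1}(p))|\le\min\{\Delta_n,K_nw^{2/3}\}
\le\Delta_n^{1/4}K_n^{3/4}w^{1/2}.
\]
By (\ref{eq:kappa}), which holds with $\kappa=1$ in the simple case,
$\sup_p[\CC(p)]^2\le2\kappa^{-1}\Delta_n^{1/2}K_n^{3/2}$. Since $\Delta_n=o_P(1)$
under either null hypothesis, it remains to check that $K_n=O_P(1)$.

Under $\mathbb{H}_0$, the $U_i$ are uniform, so $E K_n$ is a finite constant.
Under $\mathbb{H}$, take $F=\Phi$. With probability tending to one,
$\tb_1^2\le1/12$ and $\tb_2^2\ge11/12$, and then, for all $i$,
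\[
\Bigl(\frac{X_i-\tb_1}{\tb_2}\Bigr)^2
\le\frac{12}{11}\Bigl(\frac{11}{10}X_i^2+11\tb_1^2\Bigr)\le\frac65X_i^2+1 .
\]
The normal tail estimate used for (\ref{eq:kappa}) gives
$[\Phi(y)(1-\Phi(y))]^{-2/3}\le Ce^{2y^2/5}$ for some constant $C$ and all $y$.
On the above event, therefore,
$K_n\le Ce^{2/5}\,n^{-1}\sum_{i=1}^ne^{12X_i^2/25}$. The right side has a finite
expectation, not depending on $n$, because $12/25<1/2$. \hfill$\Box$

\end{document}
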